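# Sharp dimension-free bounds for batch-sequential Kriging updates without conditional covariances

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kriging update formulae give the effect of new observations without solving the whole Kriging system again. For a batch of observations, Emery [6] proposed a variance update involving only the Kriging weights and variances at the new points. Chevalier and Ginsbourger [4] showed that the conditional covariances within the batch are needed too, and noted that the two formulae agree when these covariances vanish. However, their counter-example concerns one prescribed batch, whereas one is often free to group and order the data.

In this paper we determine how far this freedom can replace the correction. If the covariance matrix of the $N$ observations has condition number at most $\kappa$, the worst-case number of batches needed to make the uncorrected update accurate to relative error $\varepsilon$ is of order
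$$\varepsilon^{-2}\log\kappa .$$
The upper bound does not depend on $N$. It therefore covers infinite designs, and leads to a characterization of the stationary lattice fields for which finitely many batches suffice.

Without conditioning, splitting a matrix into boundedly many nearly diagonal blocks is the Kadison–Singer paving problem. It was solved in [9], and the optimal order $\varepsilon^{-2}$ was obtained in [11]. These theorems concern fixed matrices, while here each batch changes the covariance of all later ones. Successive elimination of $O(\log N)$ nearly diagonal blocks is known for diagonally dominant matrices [8]. Batch schedules also appear in parallel sampling, where a Kullback–Leibler criterion can force a number of batches polynomial in $N$ [13]. We know of no earlier bound for the conditional problem that holds for general covariance matrices and is independent of $N$.

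## 2 The number of batches in the parallel case

### 2.1 Notations and formulae

Let $Z_1,\dots,Z_N$ be observations of a centered random field, with invertible covariance matrix $K$. Only covariances matter, so we take the field to be Gaussian. For disjoint index sets $B,S$, write
$$\Sigma(B\mid S)=K_{BB}-K_{BS}K_{SS}^{-1}K_{SB}.$$
Suppose that $B$ is assimilated after $S$. Put $\Sigma_{\rm new}=\Sigma(B\mid S)$, and let $\lambda$ be the vector of Kriging weights of the new observations. The corrected formula of [4] is
$$\sigma^2_{\rm old}-\sigma^2_{\rm new}=\lambda^\top\Sigma_{\rm new}\lambda, \tag{1}$$
while [6] replaces the right-hand side by
$$\lambda^\top \operatorname{diag}(\Sigma_{\rm new})\lambda. \tag{2}$$
We call the batch *$\varepsilon$-accurate* if
$$(1-\varepsilon)\Sigma_{\rm new}\preceq\operatorname{diag}(\Sigma_{\rm new})\preceq(1+\varepsilon)\Sigma_{\rm new}. \tag{3}$$
Every $\lambda$ occurs as a weight vector, namely when predicting $\lambda^\top Z_B$. So (3) says exactly that (2) approximates (1) to relative error $\varepsilon$ for every linear prediction target. The condition is invariant under rescaling of the observations, and it holds if $\Sigma_{\rm new}$ has condition number at most $1+\varepsilon$.

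An *$\varepsilon$-schedule* is an ordered partition of the design in which each batch is $\varepsilon$-accurate given all the earlier ones. We also use the following notations:

- $\kappa\ge2$ and $0<\varepsilon\le1/2$ throughout.
- $r(\kappa,\varepsilon)$ is the supremum of the length of a shortest $\varepsilon$-schedule, over all $N$ and all $K$ with condition number at most $\kappa$.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.
- For a family of matrices $(M_i)$, we write $M(S)=\sum_{i\in S}M_i$.

### 2.2 A counter-example for all short schedules

**Proposition 1** (Lower bound).
$$r(\kappa,\varepsilon)\ \ge\ \frac1{3\varepsilon^2}\log\cosh\Big(\frac{\log\kappa}{8}\Big).$$

By convexity of $\log\cosh$, the right-hand side is at least an absolute constant times $\varepsilon^{-2}\log\kappa$.

*Proof.* Let $K=GG^\top$, where $G$ is an $N\times n$ standard Gaussian matrix and $N/n\to y=\tanh^2(\frac18\log\kappa)$. By [1], the condition number of $K$ tends in probability to $(1+\sqrt y)^2/(1-\sqrt y)^2=\sqrt\kappa$.

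Fix disjoint $S,B$, and put $d=n-|S|$ and $k=|B|$. Then $\Sigma(B\mid S)$ is distributed as the Gram matrix of $k$ independent standard Gaussian vectors in $\mathbb R^d$. Let $\beta_j$ be the fraction of the squared length of the $(j+1)$-th vector that lies in the span of the first $j$. The $\beta_j$ are independent $\mathrm{Beta}(j/2,(d-j)/2)$ variables. By [5, Lemma 2.2],
$$\mathbb P\big(\beta_j\le j/(2d)\big)\le e^{-j/11}.$$

If $B$ is accurate and $\Gamma$ is its conditional correlation matrix, then $\Gamma^{-1}$ has spectrum in $[1-\varepsilon,1+\varepsilon]$. Hence $\Gamma^{-1}+(1-\varepsilon^2)\Gamma\preceq2I$, and so $(\Gamma^{-1})_{ii}\le1+\varepsilon^2$. This forces $\beta_j\le\varepsilon^2$ for all $j<k$. When $k>3\varepsilon^2d$, the indices $j\ge2\varepsilon^2d$ show that this event has probability at most
$$\exp\big(-2\varepsilon^2d(\varepsilon^2d-1)/11\big).$$

There are at most $3^N$ pairs $(S,B)$, and $d\ge n-N$ grows linearly in $N$. So with probability tending to one, every accurate batch has $k\le3\varepsilon^2d$. Each batch then multiplies $d$ by at least $1-3\varepsilon^2\ge e^{-6\varepsilon^2}$. A schedule takes $d$ from $n$ to $n-N$, so its length is at least $(6\varepsilon^2)^{-1}\log\frac n{n-N}$. Let $N\to\infty$. ∎

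### 2.3 Schedules of optimal length

**Proposition 2** (Matching dimension-free upper bound). *There is an absolute constant $C$ such that*
$$r(\kappa,\varepsilon)\le C\varepsilon^{-2}\log\kappa.$$

For a countable design, (3) is understood on finitely supported vectors.

**Corollary 1** (Infinite designs).

*(a) A countable design whose covariance operator on $\ell^2$ satisfies $aI\preceq K\preceq\kappa aI$, with $a>0$, has an $\varepsilon$-schedule of length at most $C\varepsilon^{-2}\log\kappa$.*

*(b) Let a stationary field on $\mathbb Z^d$ have a spectral density $f$ with $1/f$ integrable. Then $\mathbb Z^d$ has an $\varepsilon$-schedule of finite length if and only if $f$ and $1/f$ are essentially bounded.*

The proof builds the schedule from both ends. The main point is that a bounded number of batches halves a potential at *every* remaining index. Progress on average would leave a dependence on $N$.

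Section 2.4 gives the selection lemmas. Section 2.5 constructs $O(\log\kappa)$ well-conditioned batches, and Section 2.6 splits each of them into $O(\varepsilon^{-2})$ accurate ones.

### 2.4 Selection lemmas

The first lemma is a variant of recent higher-rank Kadison–Singer theorems. Its budgets, freezing rule and trace argument come from the walk presented by Bansal [2], and the use of a Schatten norm is due to Song and Yue [12]. We include a proof because we need a version with no assumption on ranks.

**Lemma 1** (Signing). *Let $M_i\succeq0$ be finitely many matrices with $\|M_i\|_F\le t$ and sum $M$. For every $\delta>0$ there are signs $x_i$ such that*
$$\pm\sum_i x_iM_i\preceq\delta M+(100t/\delta)I.$$

*Proof.* Discard zero matrices. For $x_i\in[-1,1]$ and real $b_i,u$, put
$$\Omega=\bigoplus_{\pm}\Big(\delta M+uI-\sum_i(b_i\pm x_i)M_i\Big),\qquad Y_i=\Omega^{-1/2}(M_i\oplus M_i)\Omega^{-1/2},\qquad n_i=\|Y_i\|_F.$$
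Let $\varphi(x)=65\sqrt{1-x^2}$, and write $\varphi_i,\varphi_i',\varphi_i''$ for its value and derivatives at $x_i$. Call $(x,b,u)$ feasible if $\Omega\succ0$ and $b_i\ge\varphi_in_i$ for all $i$.

The point $x=0$, $b_i=\delta$, $u=95t/\delta$ is feasible. Fix $\theta>0$ so small that $u+\theta\operatorname{tr}\Omega^{-1}\le100t/\delta$ there, and minimize this objective over feasible points. Sublevel sets are compact: adding the two blocks of $\Omega$ bounds $u$ below and each $b_i$ above, and then $\operatorname{tr}\Omega^{-1}$ is bounded.

Take a minimizer with the fewest *live* indices, meaning those with $|x_i|<1$. If there are none, $\Omega\succ0$ proves the lemma. Suppose there are $m\ge1$. We fix the other coordinates and let $i,j$ range over live indices.

If $b_i\ge1-|x_i|$, we could round $x_i$ to a nearest sign and set $b_i=0$. This does not decrease $\Omega$, so it gives a minimizer with fewer live indices. Hence $\varphi_in_i<1-x_i^2$, which implies
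$$|\varphi_i'|n_i\le1,\qquad \varphi_in_i^2\le1/65. \tag{4}$$

Move $(x,b)$ in a direction $(h,g)\in\mathbb R^{2m}$, with $u$ fixed, and put $\Delta=-\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}$. At time $s$, the square of $n_i$ is $\operatorname{tr}[(Y_i(I-s\Delta)^{-1})^2]$. Expanding this and using Cauchy–Schwarz gives
$$\dot n_i=\operatorname{tr}(Y_i^2\Delta)/n_i,\qquad \dot n_i^2\le\operatorname{tr}(Y_i^2\Delta^2),\qquad \ddot n_i\le3\operatorname{tr}(Y_i^2\Delta^2)/n_i. \tag{5}$$

Increasing $u$ strictly relaxes all live constraints, so Lagrange multipliers $\ell_i\ge0$ exist. Stationarity in $b_j$ reads
$$\ell_j=\operatorname{tr}(WY_j),\qquad W=\theta\Omega^{-1}+\sum_i\ell_i\varphi_iY_i^2/n_i.$$
Thus every $\ell_j$ is positive. The nonnegative matrix $T_{ij}=\varphi_i\,\partial n_i/\partial b_j$ satisfies $\ell^\top T<\ell^\top$ entrywise, so $I-T$ is invertible. The constraint gradients are therefore linearly independent. By the second-order necessary condition, the Hessian of the Lagrangian is nonnegative on the subspace
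$$g_i=\varphi_i'n_ih_i+\varphi_i\dot n_i\quad\text{for all live }i, \tag{6}$$
which has dimension at least $m$.

Put $q(h,g)=\operatorname{tr}(W\Delta^2)$ and $|h|_*^2=\sum_i\ell_in_ih_i^2$. We have $\varphi''\le-65$ and $\varphi'^2/\varphi\le-\varphi''$, as well as
$$2\varphi_i'h_i\dot n_i\le\frac{\varphi_i'^2}{2\varphi_i}n_ih_i^2+\frac{2\varphi_i\dot n_i^2}{n_i}.$$
By (5), the Hessian is at most $-\frac{65}2|h|_*^2+5q$. So $|h|_*^2\le10q/65$ on the subspace (6). Equations (4)–(6) also give $|g|_*^2\le2|h|_*^2+2q/65$ there. Hence $q\ge\frac{65}{32}(|h|_*^2+|g|_*^2)$ on that subspace.

Since $q\ge0$, its trace relative to $|h|_*^2+|g|_*^2$ exceeds $2m$. But the diagonal coefficient of $q$ at $h_j$ or $g_j$ is $\operatorname{tr}(WY_j^2)\le n_j\ell_j$, so this trace is at most $2m$. This is a contradiction. ∎

The next lemma follows by repeated halving, a device used for frames in [10] and [3].

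**Lemma 2** (Sampling). *Let $C_0=2500$.*

*(a) If $M_i\succeq0$, $\|M_i\|_F\le t$ and $p_i\in(0,1]$, there is a set $S$ with*
$$\tfrac12\sum_i p_iM_i-C_0tI\preceq M(S)\preceq4\sum_i p_iM_i+C_0tI.$$

*(b) For $\theta\in(0,1)$ there is $L=L(\theta)\ge2$ with the following property. Given weights $m_i\in(0,1]$ and up to three families of unit vectors, each satisfying $\sum_i m_iv_iv_i^\top\preceq I$, there is one set $S$ such that each family satisfies*
$$\sum_i m_iv_iv_i^\top-\theta I\preceq\sum_{s\in S}v_sv_s^\top\preceq LI.$$

*Proof.* (a) Round $p_i$ up to a weight $w_i$ that is a power of $1/2$. For $k$ decreasing to $1$, apply Lemma 1 with $\delta_k=2^{-k/2}/5$ to the matrices $w_iM_i$ with $w_i=2^{-k}$, and replace these weights by $(1+x_i)w_i$.

The current sum $W=\sum w_iM_i$ changes by at most $\delta_kW+500\cdot2^{-k/2}tI$ in either direction. At the end all weights are $0$ or $1$. The bounds follow from $\sum_k\delta_k<1/2$ and $\sum_k500\cdot2^{-k/2}<1250$.

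(b) Put $\tau=\theta/(4C_0)$. Include every index with $m_i>\tau$. To the others apply (a), with $p_i=m_i/\tau$, $t=2$, and $M_i$ the direct sum of the matrices $v_iv_i^\top$ over the families. This gives the claim with $L=5/\tau+2C_0$. ∎

We will use the following standard partition fact. Given symmetric nonnegative weights on pairs of distinct indices, with row sums at most $s$, there is a partition into $k$ classes with within-class row sums at most $s/k$. Indeed, any partition minimizing the total within-class weight has this property.

**Lemma 3** (Well-conditioned subsets). *Let $\gamma_0=10^{-4}$. For $i\in S$, let $v_i,v_i'$ be unit vectors and let $M_i\succeq0$ satisfy $\|M_i\|_F\le t$, where $t>0$.*

*(a) Suppose that $\sum_{j\ne i}\langle v_i,v_j\rangle^2\le\gamma_0$ for all $i$, and likewise for $v'$. Then $S$ splits into two sets such that, on either set $T$, both Gram matrices are $\succeq I/8$ and $M(S)\preceq3M(T)+3200tI$.*

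*(b) Suppose instead that $\sum_iv_iv_i^\top\preceq LI$. Then there is $T\subseteq S$ on which the Gram matrix of $v$ is $\succeq I/8$ and*
$$M(S)\preceq C_L\big(M(T)+tI\big),$$
*where $C_L\ge1$ depends only on $L$.*

*Proof.* (a) Let $\Gamma$ be the Gram matrix of $v$, and $E$ its spectral projection on $[0,1/2]$. Then $\Gamma\succeq(I-E)/2$ and $E\preceq4(\Gamma-I)^2$. The matrices $E_i=Ee_ie_i^\top E$ sum to $E$ and have Frobenius norm $E_{ii}\le4\gamma_0$. Define $E_i'$ in the same way from $v'$.

Apply Lemma 1 with $\delta=1/4$ to $E_i\oplus E_i'\oplus(\gamma_0/t)M_i$, whose Frobenius norm is at most $6\gamma_0$. Either sign class $T$ has $\|E_{TT}\|=\|\sum_{i\in T}E_i\|\le3/4$, so $\Gamma_{TT}\succeq I/8$. The same holds for $v'$. The third block gives $M(T)\succeq\frac38M(S)-1200tI$.

(b) Put $h_{ij}=\langle v_i,v_j\rangle^2/L$ for $i\ne j$, and $k=\lceil2L/\gamma_0\rceil$. Partition $S$ into $k$ classes with within-class row sums at most $1/k$. Starting from $Y=S$, treat the classes in turn as follows.

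Let $Y'$ be the part of $Y$ in the current class, and $Y''=Y\setminus Y'$. For $i\in Y'$ put $D_i=\sum_{j\in Y''}h_{ij}M_j$. Then $\|D_i\|_F\le t$ and $D(Y')\preceq M(Y'')$. Lemma 2(a), applied to $M_i\oplus D_i$ with $p_i=p=1/(8k^2)$, gives $A\subseteq Y'$ with
$$M(A)\succeq\tfrac p2M(Y')-2C_0tI,\qquad D(A)\preceq4pM(Y'')+2C_0tI.$$
Delete $Y'\setminus A$, and delete each $j\in Y''$ with $\sum_{i\in A}h_{ij}>k^{-2}$. The matrices $M_j$ of the latter indices sum to at most $k^2D(A)$. So the new set $Y_+$ satisfies
$$M(Y_+)\succeq\tfrac p2M(Y)-4C_0k^2tI.$$

After $k$ steps, $M(S)\preceq C(M(Y)+tI)$ with $C$ depending only on $k$. The row sums of $h$ on $Y$ are at most $1/k+k\cdot k^{-2}\le\gamma_0/L$. Now apply (a) to $Y$, with $v'=v$. ∎

### 2.5 Well-conditioned batches

**Proposition 3** (Logarithmically many well-conditioned batches). *There is an absolute constant $C_1$ with the following property. If $K$ has condition number at most $\kappa$, the design splits into at most $C_1\log\kappa$ successive batches whose conditional covariance matrices have condition number at most $C_1$ after diagonal rescaling.*

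We keep a list of first batches, a list of last batches, and the set $R$ of indices still to be placed between them. Let $K_R$ be the covariance of $Z_R$ given the first batches, and $Q_R=K_R^{-1}$. A set $B\subseteq R$ can be placed in two ways.

- A *front move* places $B$ before the rest of $R$. Its conditional covariance is $(K_R)_{BB}$. Then $K_R$ is replaced by a Schur complement, and $Q_R$ by a principal submatrix.
- A *back move* places $B$ after the rest of $R$. Its conditional covariance is $((Q_R)_{BB})^{-1}$. Then $Q_R$ is replaced by a Schur complement, and $K_R$ by a principal submatrix.

Later moves do not change the conditional covariance of $B$. Call a move *$L$-regular* if $(K_R)_{BB}$, respectively $(Q_R)_{BB}$, has spectrum in $[1/8,L]$ after rescaling to unit diagonal. The resulting batch has rescaled condition number at most $8L$.

Moves are grouped into phases. A phase starts with positive diagonal matrices $U\succeq K_R$ and $V\succeq Q_R$. Choose vectors $u_i$ and $u_i'$, $i\in R$, with Gram matrices $U^{-1/2}K_RU^{-1/2}$ and $V^{-1/2}Q_RV^{-1/2}$. Put
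$$v_i=\frac{u_i}{|u_i|},\quad v_i'=\frac{u_i'}{|u_i'|},\quad F(X)=\sum_{i\in X}u_iu_i^\top\preceq I,\quad F'(X)=\sum_{i\in X}u_i'u_i'^\top\preceq I.$$
These vectors stay fixed during the phase.

Let $P$ be the projection onto the orthogonal complement of the $u_j$ moved to the front so far in the phase. Define $P'$ likewise from the $u_j'$ moved to the back. The current rescaled $K_R$ and $Q_R$ are then the Gram matrices of the remaining $Pu_i$ and $P'u_i'$.

Given $c>0$, call an index *stalled* if
$$|Pv_i|^2\ge1-c\quad\text{and}\quad|P'v_i'|^2\ge1-c.$$
The stalled set can only shrink, and it contains no index already placed.

**Lemma 4** (One phase). *There are absolute constants $c,C_2>0$ such that, after at most $C_2$ suitable $C_2$-regular moves, the stalled set has a partition $X\cup X'$ with*
$$\|PF(X)P\|\le1/8,\qquad\|P'F'(X')P'\|\le1/8.$$

*Proof.* The constants are chosen in this order: $\gamma$ in Step 4, then $\eta$ in Step 3, then $\rho$ in Step 2, and finally $c$, small enough for all three steps. The bounds on the number and regularity of the moves do not depend on $c$. We write $\tilde v_i=Pv_i/|Pv_i|$ for the current unit vectors.

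*Step 1: sets that are bounded on both sides.* Suppose that $\sum_{s\in S}v_sv_s^\top\preceq LI$ and $\sum_{s\in S}v_s'v_s'^\top\preceq LI$, and let $\rho\in(0,1)$. We claim that we can achieve
$$\min\big(|Pv_s|^2,|P'v_s'|^2\big)\le\rho\quad\text{for all }s\in S, \tag{7}$$
by moves whose number and regularity are bounded in terms of $L$ and $\rho$.

First take $\rho=1-c_L$, where $c_L=\gamma_0/(16L)$. Partition $S$ into $\lceil32L/\gamma_0\rceil$ classes, within which $\langle v_i,v_j\rangle^2+\langle v_i',v_j'\rangle^2$ has off-diagonal row sums at most $\gamma_0/16$. Treat the classes in turn. Let $Y$ consist of the members of the current class that still violate (7). For $i\in Y$,
$$\Big(\sum_{j\in Y\setminus\{i\}}\langle Pv_i,Pv_j\rangle^2\Big)^{1/2}\le\sqrt{\gamma_0/16}+\sqrt L\,|v_i-Pv_i|\le\sqrt{\gamma_0}/2.$$
Normalization at most doubles these inner products, and the same estimate holds on the primed side. So Lemma 3(a) splits $Y$ into two sets. Move one to the front, which leaves $P'$ unchanged, and the other to the back. Both moves are $2L$-regular, and (7) now holds on the whole class.

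For general $\rho$, repeat this procedure on the current unit vectors of the indices violating (7). They satisfy the hypothesis with $L/\rho$ in place of $L$. Each pass multiplies their products $|Pv_s|^2|P'v_s'|^2$ by at most $1-c_{L/\rho}$. This proves the claim.

*Step 2: separating the two sides.* Put $m_i=\min(|u_i|^2,|u_i'|^2)$ and $\zeta_i=v_i\otimes v_i'$. Since $\zeta_i\zeta_i^\top\preceq v_iv_i^\top\otimes I$, Lemma 2(b) applies to the three families $v,v',\zeta$. Use it with $\theta=\eta^3/2$ to obtain $S$ and $L$. Then perform Step 1 with $\rho=\eta^3/(16L)$. Take $c\le\rho$, and let $J$ be the resulting stalled set.

If $i\in J$ and $|Pv_s|^2\le\rho$, then $|\langle v_i,v_s\rangle|\le\sqrt\rho+\sqrt c\le2\sqrt\rho$. The same holds on the primed side. By (7),
$$\sum_{s\in S}\langle\zeta_i,\zeta_s\rangle^2\le4\rho\sum_{s\in S}\big(\langle v_i,v_s\rangle^2+\langle v_i',v_s'\rangle^2\big)\le\eta^3/2.$$
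So $G=\sum_{i\in J}m_i\zeta_i\zeta_i^\top$ satisfies $\zeta_i^\top G\zeta_i\le\eta^3$ for all $i\in J$.

Let $x,y$ be unit vectors and $z=x\otimes y$. By Cauchy–Schwarz,
$$\sum_i m_i|\langle\zeta_i,z\rangle|\le\sum_i|\langle u_i,x\rangle\langle u_i',y\rangle|\le1.$$
Hence $|G^{3/2}z|\le\max_{i\in J}|G^{1/2}\zeta_i|\le\eta^{3/2}$. Jensen's inequality gives $(z^\top Gz)^3\le z^\top G^3z\le\eta^3$, that is,
$$\sum_{i\in J}m_i\langle v_i,x\rangle^2\langle v_i',y\rangle^2\le\eta\quad\text{for all unit }x,y. \tag{8}$$

*Step 3: front moves that reduce $F'$.* Let $J_1=\{i\in J:|u_i'|\le|u_i|\}$. At any time, let $Y$ be the stalled part of $J_1$, and put
$$H=\{i\in Y:v_i^\top F(Y)v_i>\gamma\}.$$
Both sets can only shrink. We will achieve $\|F'(H)\|\le1/16$.

Apply Lemma 2(b) to the $\tilde v_j$, $j\in Y$, with weights $|Pu_j|^2$ and $\theta=\gamma/8$. This gives a new set $S\subseteq Y$, with $L=L(\gamma/8)$. Take $c\le\gamma/4$. For $i\in H$ we have $|F(Y)^{1/2}Pv_i|\ge\sqrt\gamma-\sqrt c\ge\sqrt\gamma/2$, and therefore
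$$\sum_{s\in S}\langle v_i,\tilde v_s\rangle^2\ge\gamma/8.$$

For $s\in S$ define
$$M_s=\sum_{i\in H}\langle v_i,\tilde v_s\rangle^2u_i'u_i'^\top.$$
Then $M(S)\succeq(\gamma/8)F'(H)$. Since $|u_i'|\le|u_i|$ on $J_1$, we have $\operatorname{tr}M_s\le1$. Since $m_i=|u_i'|^2$ there, (8) gives $\|M_s\|\le\eta$. Thus $\|M_s\|_F\le\sqrt\eta$. With $\alpha=\gamma/(16C_L)$, Lemma 3(b) provides an $L$-regular front move $T$ such that
$$M(T)\succeq2\alpha F'(H)-\sqrt\eta\,I.$$

Make this move, and put $w_i=\sum_{s\in T}\langle v_i,\tilde v_s\rangle^2\le L$, using the unit vectors from before the move. The move lowers $|Pv_i|^2$ by at least $w_i/L$. If $c\le\alpha/L$, every index of the new set $H_+$ therefore has $w_i\le\alpha$. Consequently,
$$M(T)=\sum_{i\in H}w_iu_i'u_i'^\top\preceq\alpha F'(H_+)+L\big(F'(H)-F'(H_+)\big).$$
Combining the last two displays gives
$$(L-\alpha)\|F'(H_+)\|\le(L-2\alpha)\|F'(H)\|+\sqrt\eta.$$
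Choose $\eta=(\alpha/32)^2$. This recursion is a contraction with fixed point $1/32$, so a bounded number of repetitions gives $\|F'(H)\|\le1/16$.

*Step 4: the rest of $J_1$.* Consider $Y\setminus H$ as it stands at the end of Step 3. From now on let $D$ be its stalled part, and put $A=PF(D)P$. For $s\in D$,
$$\tilde v_s^\top A\tilde v_s\le(\sqrt\gamma+\sqrt c)^2/(1-c)\le5\gamma.$$
Apply Lemma 2(b) to the $\tilde v_j$, $j\in D$, with weights $|Pu_j|^2$ and $\theta=1/32$. Here $L_0=L(1/32)$ is absolute. On the resulting set $S$, the matrices $M_s=A^{1/2}\tilde v_s\tilde v_s^\top A^{1/2}$ satisfy $\|M_s\|_F\le5\gamma$ and $M(S)\succeq A^2-A/32$.

Move to the front the set $T$ given by Lemma 3(b). The projection $\Pi$ onto the span of its vectors $\tilde v_s$ dominates $L_0^{-1}\sum_{s\in T}\tilde v_s\tilde v_s^\top$. With $\beta=1/(L_0C_{L_0})\le1/2$, this yields
$$0\preceq A^{1/2}(I-\Pi)A^{1/2}\preceq A-\beta(A^2-A/32)+5\gamma I.$$
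The middle matrix has the same norm as $(I-\Pi)A(I-\Pi)$, which dominates the new $A$. The function $x-\beta(x^2-x/32)$ is increasing on $[0,1]$.

Choose $\gamma=\beta/5120$. As long as $\|A\|\ge1/16$, each move lowers $\|A\|$ by at least $\beta/1024$. A bounded number of moves therefore gives $\|PF(D)P\|\le1/16$.

Finally, repeat Steps 3 and 4 on $J\setminus J_1$, exchanging front with back and primed with unprimed vectors. All bounds already obtained survive further moves. The stalled set is now partitioned into four sets. Two have $\|PF(\cdot)P\|\le1/16$, and two have $\|P'F'(\cdot)P'\|\le1/16$. Merge them in pairs. ∎

*Proof of Proposition 3.* Start with $U=\lambda_{\max}(K)I$ and $V=\lambda_{\min}(K)^{-1}I$. After each phase, divide $U_{ii}$ by $4$ on $X$ and double it elsewhere. Do the same with $V$ and $X'$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal, so $U\succeq K_R$ and $V\succeq Q_R$ still hold.

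Fix $p>0$ with $4(1-c)^p\le1/2$, and for $i\in R$ put
$$\psi_i=U_{ii}V_{ii}\big((K_R)_{ii}(Q_R)_{ii}\big)^p\ \ge1.$$
Initially $\psi_i\le\kappa^{p+1}$. The diagonal entries of $K_R$ and $Q_R$ never increase. At a stalled index, a phase halves $U_{ii}V_{ii}$. At any other remaining index, it multiplies $U_{ii}V_{ii}$ by $4$ and $(K_R)_{ii}(Q_R)_{ii}$ by at most $1-c$.

So every phase at least halves every $\psi_i$, and $R$ is empty after at most $1+(p+1)\log_2\kappa$ phases. ∎

### 2.6 Accurate batches

To obtain the order $\varepsilon^{-2}$, we need a paving bound that improves when the rows are short. It comes from [11], with a modification of the barrier argument of [9].

**Lemma 5** (Paving with short rows). *Let $A_1,A_2$ be real symmetric $n\times n$ matrices with zero diagonal. Suppose that $A_l\preceq\nu I$, with $\nu>0$, and that $(A_l^2)_{ii}\le\sigma^2$ for all $i,l$. For every $k$ there is a partition into $k$ sets, each set $B$ satisfying*
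$$(A_l)_{BB}\preceq(2\nu/k+2\sigma^2/\nu)I,\qquad l=1,2.$$

*Proof.* Put $m=2k$ and
$$p_0(z)=\prod_{l=1}^2\det(\operatorname{diag}(z)-A_l)^k,\qquad p_i=\frac1{m!}\partial_i^{m-1}p_{i-1}.$$
By [11, Theorems 6 and 23, Proposition 9], there is a partition into $k$ sets for which every $\lambda_{\max}((A_l)_{BB})$ is at most twice the largest root of $p_n(x,\dots,x)$. We bound this root by $\xi=b/m+\sigma^2/\nu$, where $b=2\nu$.

Each $p_i$ is real stable, that is, it has real coefficients and no zero with all imaginary parts positive. A point $z$ is *above the roots* of $p$ if $p>0$ on $z+\mathbb R_{\ge0}^n$. For real stable $p$, the function $\Phi_j^p=\partial_jp/p$ is nonnegative and coordinatewise nonincreasing on this orthant [9, Section 5]. If it vanishes at a point there, then $\partial_jp\equiv0$. So $z$ is also above the roots of every nonzero derivative of $p$.

Let $z^{(i)}$ have its first $i$ coordinates equal to $\xi$ and the others equal to $b$. We show by induction that $z^{(i)}$ is above the roots of $p_i$, and that
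$$\Phi_j^{p_i}(z^{(i)})\le\frac mb+\frac{m\sigma^2}{b^2\nu}\quad\text{for }j>i. \tag{9}$$
For $i=0$ this follows from the identity
$$\frac1{b-x}=\frac1b+\frac x{b^2}+\frac{x^2}{b^2(b-x)}. \tag{10}$$

For the induction step put $p=p_{i-1}$ and $s=z_i$. Let the other variables $y$ be at least their values in $z^{(i-1)}$. Then
$$p(s,y)=a(y)\prod_{h=1}^m(s-\rho_h(y)),\qquad a(y)>0,\quad \rho_h(y)<b.$$
For $j\ne i$, the rational function $s\mapsto\Phi_j^p(s,y)$ is bounded at infinity. By stability, its imaginary part is nonpositive on the upper half-plane. Hence
$$\Phi_j^p(s,y)=c_j+\sum_h\frac{\omega_{jh}}{s-\rho_h},\qquad\omega_{jh}\ge0, \tag{11}$$
with coefficients depending on $y$.

We claim that all $\rho_h\ge0$. By (11), $\partial_j\Phi_i^p=\partial_s\Phi_j^p\le0$ at real $s$ away from the roots. Since the $A_l$ have zero diagonal, the leading coefficient of $p(s,y+t\mathbf 1)$ in $t$ is $s^m$. So all roots tend to $0$ as $t\to\infty$. Suppose that the smallest root equals some $s<0$ at $t=0$, and let $t_0$ be the last time at which it takes this value. Then $\Phi_i^p(s,y+t\mathbf 1)=\sum_h(s-\rho_h)^{-1}$ is nonincreasing for $t>t_0$, yet tends to $-\infty$ as $t\downarrow t_0$. This is impossible, and the claim follows.

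Let $\bar\rho$ and $\bar\omega_j$ denote averages over $h$. Then $p_i=a(y)(s-\bar\rho)$. Multiplying (11) by $p$ and differentiating $m-1$ times in $s$ gives
$$\Phi_j^{p_i}(s,y)=c_j+\frac{\bar\omega_j}{s-\bar\rho}.$$
In particular, $\partial_j\bar\rho=-\bar\omega_j\le0$.

At $z^{(i-1)}$, equation (10) gives $\Phi_i^p\ge m/b+m\bar\rho/b^2$. By (9), $\bar\rho\le\sigma^2/\nu$, so $\xi-\bar\rho\ge b/m$. As $\bar\rho$ is nonincreasing in $y$, the point $z^{(i)}$ is above the roots of $p_i$. Finally, since $\rho_h\ge0$,
$$\frac{\bar\omega_j}{\xi-\bar\rho}\le\sum_h\frac{\omega_{jh}}b\le\sum_h\frac{\omega_{jh}}{b-\rho_h},$$
which preserves (9). The case $i=n$ is the required root bound. ∎

*Proof of Proposition 2.* Take a batch from Proposition 3, work conditionally on its predecessors, and rescale its covariance to have spectrum in $[1,C_1]$. Put $\delta=\varepsilon/10$ and $t_j=C_1(1+\delta)^{-j}$.

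We first split the batch into groups by the maximal volume principle of rank-revealing factorizations [7]. Given $S=G_1\cup\dots\cup G_{j-1}$, choose a set $G_j$ of remaining indices maximizing $\det(\Sigma(G_j\mid S)/t_j)$. The empty set is allowed and has value $1$. Adding or deleting one index shows that:

- each index still remaining has variance at most $t_j$ given $S\cup G_j$;
- each $i\in G_j$ has variance at least $t_j$ given $S\cup(G_j\setminus\{i\})$.

All conditional variances are at least $1$, so there are $O(1/\delta)$ groups. Each $i\in G_j$ has variance at most $t_{j-1}$ given $S$. Hence the conditional correlation matrix $\Gamma$ of a group satisfies $(\Gamma^{-1})_{ii}\le1+\delta$. Its spectrum lies in $[1/C_1,C_1]$.

Both $(\Gamma-I)^2$ and $(\Gamma^{-1}-I)^2$ are dominated by $C_1(\Gamma+\Gamma^{-1}-2I)$, whose diagonal entries are at most $C_1\delta$. Apply Lemma 5 to the off-diagonal parts of $\Gamma$ and $\Gamma^{-1}$, with $\nu=C_1$, $\sigma^2=C_1\delta$ and $k=\lceil C_1/\delta\rceil$. In whatever order the parts are assimilated, the rescaled conditional covariance of a part $B$ satisfies
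$$(1+5\delta)^{-1}I\preceq\big((\Gamma^{-1})_{BB}\big)^{-1}\preceq\Sigma_{\rm new}\preceq\Gamma_{BB}\preceq(1+4\delta)I.$$
Its condition number is at most $(1+4\delta)(1+5\delta)\le1+\varepsilon$, so $B$ is accurate. The total number of batches is $O(\log\kappa)\cdot O(1/\delta)\cdot O(1/\delta)$. ∎

*Proof of Corollary 1.* (a) Exhaust the design by finite sets and schedule each by Proposition 2. Along a subsequence, the batch number of every index is eventually constant. For fixed $j$, the coordinate projections $\Pi_n$ onto the first $j-1$ batches then converge strongly. The conditional covariance operator is
$$K-K\Pi_n(\Pi_nK\Pi_n+I-\Pi_n)^{-1}\Pi_nK.$$
The inverses are uniformly bounded, so this operator converges strongly too. Thus (3) passes to the limit.

(b) Sufficiency follows from (a). For necessity, identify $Z_k$ with the character $e_k\in L^2(f)$. The functions $e_k/f$ belong to $L^2(f)$ and are biorthogonal to the $e_k$. Hence the variance of any observation given all the others is at least $(\int1/f)^{-1}>0$. These functions are also complete, by uniqueness of Fourier coefficients. So the projections onto the span of the observations outside growing cubes tend strongly to $0$.

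Let $B_1,\dots,B_r$ be a schedule. By (3), all its conditional covariances lie between $aI$ and $bI$ for some $a,b>0$. Call a set *syndetic* if, for some $L$, it meets every cube of side $L$.

Take the smallest $j$ for which $B_1\cup\dots\cup B_j$ is syndetic. The earlier batches miss arbitrarily large cubes. Translate these cubes to the origin. Along a subsequence, the translates of $B_j$ converge pointwise to a syndetic set $B$. The effect of conditioning vanishes in the limit, so $\operatorname{Var}(\lambda^\top Z)\le b|\lambda|^2$ for $\lambda$ finitely supported in $B$. Finitely many translates of $B$ cover $\mathbb Z^d$. By stationarity $K$ is bounded, and so is $f$.

Now take the largest $j$ for which $B_j\cup\dots\cup B_r$ is syndetic. Translate in the same way to large cubes missed by the later batches, obtaining a new syndetic limit $B$. Conditioning on the earlier batches gives
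$$\operatorname{Var}(\lambda^\top Z)\ge a\sum_{i\in B}\lambda_i^2$$
for every finitely supported $\lambda$. Summing over finitely many translates of $B$ that cover $\mathbb Z^d$ shows that $K$ is bounded away from zero, and so is $f$. ∎

### 2.7 Interpretation on the counter-example

For the matrices of Section 2.2, a prescribed batch of size $k$ uses up $k$ of the $d$ remaining degrees of freedom. Its condition number is asymptotically $(1+\sqrt{k/d})^2/(1-\sqrt{k/d})^2$. Batches of size $\lfloor\varepsilon^2d/100\rfloor$, taken in the natural order, are therefore accurate with probability tending to one. Their sizes decrease geometrically, and $O(\varepsilon^{-2}\log\kappa)$ of them exhaust the design.

Proposition 1 shows that no other grouping of these observations saves more than a constant factor. Proposition 2 shows that no covariance matrix with condition number at most $\kappa$, however large, needs more than a constant multiple of this number.

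## 3 Conclusion

The conditional covariances restored in [4] can be omitted, at relative error $\varepsilon$ in every variance reduction, by arranging the data into $O(\varepsilon^{-2}\log\kappa)$ batches. This order is optimal jointly in $\varepsilon$ and $\kappa$, and it holds for designs of any size, including infinite ones.

The guarantee concerns the update formula evaluated with exact weights and exact marginal Kriging variances. The constant in the upper bound is very large, and we make no claim about the cost of finding a schedule.
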